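\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathop{\bigcirc}}

\title{Convex Recovery of Low-Rank Tensors with Sample Complexity Linear in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response that depends on $K$ categorical variables is a tensor of order $K$, and $K$ is large in many learning tasks. A standard convex method for recovering such a tensor from sampled entries replaces the rank constraint with a bound on the M-norm. Its existing guarantees rest on the bound $r^{3(K-1)/2}$ for the M-norm of a rank-$r$ tensor with entries in $[-1,1]$, so they require exponentially many samples in $K$. How far this bound can be improved was left open. This paper shows that the largest possible M-norm is $(1+K/r)^{(r-1)/2}$, up to a factor $2^{O(r)}$. If a constant entrywise error is allowed, the dependence on $K$ disappears, and the answer is $2^{\Theta(r)}$ for all $K\ge r$. The upper bounds need no incoherence or conditioning assumption and hold for arbitrary norms on the modes. As a result, for fixed rank and accuracy, the convex estimator recovers an $n_1\times\dots\times n_K$ tensor from $O(n_1+\dots+n_K)$ noisy and quantized entries under any sampling distribution. No method can use asymptotically fewer.
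\end{abstract}

\section{Introduction}
Many datasets record a response to a combination of categorical variables. A rating depends on the user, the item, and many attributes of the context. The outcome of an experiment depends on the levels of all its factors. With $K$ variables, the responses form a tensor in $\R^{n_1\times\dots\times n_K}$, and only a small fraction of its entries can be measured. A tensor of rank $r$ is described by $rN$ numbers, where $N=n_1+\dots+n_K$. It is therefore natural to ask whether about $N$ measurements suffice when $r$ is small.

For matrices, convex relaxation gives a positive answer. A rank-$r$ matrix with entries in $[-1,1]$ has max-norm at most $\sqrt r$ \cite{LMSS07}, and a max-norm ball can be learned under any sampling distribution \cite{SS05,CZ13}. \cite{GPY19a} extends this approach to tensors through the M-norm, which is the smallest total weight in a representation by rank-one sign tensors. It proves that a rank-$r$ tensor with entries in $[-1,1]$ has M-norm at most $r^{3(K-1)/2}$, and it leaves the improvement of this bound as an open problem. \cite{GPY19b} applies the same bound to one-bit measurements. At constant accuracy, both works need $O(r^{3(K-1)}N)$ samples, which is exponential in the order even for $r=2$. \cite{HZ21} studies the related max-quasinorm, and its bound is also exponential in $K$. \cite{BCA22} avoids the exponential factor for tensors of low nonnegative rank, whose terms cannot cancel.

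Cancellation is the main difficulty. The $r$ terms of a bounded tensor can be arbitrarily large, and there may be no better representation with $r$ terms \cite{dSL08}. Estimators that keep the nonconvex rank constraint are not affected by this. Their guarantees are polynomial in $r$ and scale as $N\log K$ \cite{WWX19,KR21}.

This paper determines the largest M-norm of a bounded rank-$r$ tensor up to a factor $2^{O(r)}$. For fixed $r$, it is $\Theta(K^{(r-1)/2})$. We also show that every such tensor is entrywise close to a tensor whose M-norm is bounded independently of $K$. It follows that the M-norm estimator needs only $O(N)$ samples for fixed rank and accuracy, which is optimal. To our knowledge, a bound linear in $K$ was not known for any estimator of general rank-$r$ tensors. These results settle the growth of the M-norm with the order. When $K$ is much smaller than $r$, we reduce the exponent of $r$ from $3(K-1)/2$ to $K/2$, but we do not prove a matching lower bound in that range.

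Section \ref{sec:form} states the problem. Section \ref{sec:norm} presents the upper and lower bounds on the M-norm. Section \ref{sec:rec} derives the recovery guarantee, and Section \ref{sec:alg} describes a greedy solver. Section \ref{sec:con} discusses what remains open. The lemmas and proofs are collected in the Appendix.

\subsection{Notation and preliminaries}
Let $[K]=\{1,\dots,K\}$, and let $\F$ be $\R$ or $\mathbb{C}$. Tensors are real unless stated otherwise, and $n_k\ge2$. The outer product is denoted by $\circ$. A tensor $a_1\circ\dots\circ a_K$ with vectors $a_k$ is a \emph{product tensor}. The rank of $\X$ over $\F$ is the smallest number of product tensors over $\F$ that sum to $\X$. The largest absolute value of an entry is $\|\X\|_\infty$.

Let $E_k$ be $\F^{n_k}$ with an arbitrary norm. The injective and projective norms of $\X\in E_1\otimes\dots\otimes E_K$ are
\begin{equation}
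\|\X\|_\vee=\sup_{\|y_k\|\le1}|(y_1\otimes\dots\otimes y_K)(\X)|,\qquad
\|\X\|_\wedge=\inf\Big\{\sum_i\prod_k\|a_{ik}\|:\ \X=\sum_i a_{i1}\circ\dots\circ a_{iK}\Big\},
\end{equation}
where $y_k$ is a linear functional on $E_k$. The number of terms in the infimum is not restricted. We always have $\|\X\|_\vee\le\|\X\|_\wedge$.

A \emph{sign tensor} is a product tensor with factors in $\{-1,1\}^{n_k}$. The M-norm \cite{GPY19a} is
\begin{equation}
\|\X\|_M=\min\Big\{\sum_i|c_i|:\ \X=\sum_i c_i\mathcal{S}_i,\ \text{each $\mathcal{S}_i$ is a sign tensor}\Big\}.
\end{equation}
If every $E_k$ is $\R^{n_k}$ with the $\ell_\infty$ norm, then $\|\X\|_\vee=\|\X\|_\infty$ and $\|\X\|_\wedge=\|\X\|_M$, because sign vectors are the extreme points of the cube.

\section{Problem formulation}\label{sec:form}
The unknown tensor $\X^*\in\R^{n_1\times\dots\times n_K}$ has rank at most $r$ and satisfies $\|\X^*\|_\infty\le\alpha$. Nothing is assumed about its factors. Indices $I_1,\dots,I_m$ are drawn independently from an arbitrary unknown distribution $\Pi$ on $[n_1]\times\dots\times[n_K]$. The error of an estimate $\hat\X$ is
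\begin{equation}
\|\hat\X-\X^*\|_\Pi^2=\E_{I\sim\Pi}(\hat\X_I-\X^*_I)^2.
\end{equation}

We use the multi-level measurement model of \cite{WWX19}, which contains the one-bit model of \cite{GPY19b}. Each sampled entry is perturbed by independent noise with distribution function $\Phi$. Only its bin $Y_s\in[W]$ is reported, where the bin boundaries $-\infty=\omega_0<\dots<\omega_W=\infty$ are known. Thus,
\begin{equation}
P(Y_s=l\mid I_s)=f_l(\X^*_{I_s}),\qquad f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).
\end{equation}
We assume that $g_l=-\log f_l$ is twice continuously differentiable on $[-\alpha,\alpha]$ and that
\begin{equation}
|g_l'(x)|\le L_\alpha,\qquad 0<\gamma_\alpha\le g_l''(x)\le\beta_\alpha\qquad\text{for all } l\in[W],\ |x|\le\alpha.
\end{equation}
Such constants exist for Gaussian and logistic noise, and they do not depend on $K$. We extend $g_l$ to $\R$ by its tangent lines at $\pm\alpha$. The M-norm estimator solves the convex program
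\begin{equation}\label{eq:prog}
\min_{\X}\ F(\X)=\frac1m\sum_{s=1}^m g_{Y_s}(\X_{I_s})\qquad\text{s.t.}\quad\|\X\|_M\le\alpha R,
\end{equation}
and clips the entries of the solution to $[-\alpha,\alpha]$.

The statistical error of \eqref{eq:prog} is bounded in proportion to $R$, while $R$ must be large enough for the feasible set to approximate $\X^*$. Define
\begin{equation}
\mu(K,r)=\sup\{\|\X\|_M:\ \X\text{ has order $K$},\ \mathrm{rank}(\X)\le r,\ \|\X\|_\infty\le1\},
\end{equation}
where the supremum is also over all sizes $n_1,\dots,n_K$. We address two questions. How large is $\mu(K,r)$? How many measurements does \eqref{eq:prog} need when $K$ is large?

\section{The M-norm of low-rank tensors}\label{sec:norm}
Our main result compares the injective and projective norms of low-rank tensors. The bounds on the M-norm are the case in which every mode carries the $\ell_\infty$ norm.

\begin{theorem}\label{thm:main}
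There is an absolute constant $C\ge1$ with the following property. Let $E_1,\dots,E_K$ be finite-dimensional normed spaces over $\F$. Suppose that $\X$ has rank at most $r$ over $\F$ and that $\|\X\|_\vee\le1$.

(a) If $\F=\R$, then $\|\X\|_\wedge\le C^r(1+K/r)^{(r-1)/2}$.

(b) If $\F=\R$, then for every $\eta\in(0,1]$ there is a real tensor $\X'$ with
\begin{equation}
\|\X-\X'\|_\vee\le\eta,\qquad\|\X'\|_\wedge\le C^r\Big(1+\frac{\log(1/\eta)}{r}\Big)^{r-1}.
\end{equation}

(c) If $\F=\mathbb{C}$, then $\|\X\|_\wedge\le C^r$.
\end{theorem}

None of the bounds depends on $n_1,\dots,n_K$, and those in (b) and (c) do not depend on $K$. For the M-norm, (a) is sharp up to the value of $C$, and so is (b) at constant $\eta\le1/2$.

\begin{theorem}\label{thm:lower}
(a) For all $K$ and $r$, $\mu(K,r)\ge4^{-(r-1)}(1+K/r)^{(r-1)/2}$.

(b) If $K\ge r-1$, there is a tensor $\X$ of order $K$ with rank at most $r$ and $\|\X\|_\infty=1$ such that $\|\X'\|_M\ge2^{r/2-2}$ whenever $\|\X-\X'\|_\infty\le1/2$.
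\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} together give
\begin{equation}\label{eq:sharp}
\Big|\log\mu(K,r)-\frac{r-1}{2}\log\Big(1+\frac Kr\Big)\Big|=O(r).
\end{equation}
When $K$ is much smaller than $r$, the following elementary bound is stronger than Theorem \ref{thm:main}(a).

\begin{theorem}\label{thm:low}
For all $K$ and $r$, $\mu(K,r)\le(\pi r/2)^{K/2}$.
\end{theorem}

\paragraph{Improvement over the existing M-norm bound}
\cite{GPY19a} gives $\mu(K,2)\le2^{3(K-1)/2}$ and $\mu(K,3)\le3^{3(K-1)/2}$. By \eqref{eq:sharp}, the true orders are $\sqrt K$ and $K$. Even this polynomial growth is needed only for exact representation. It vanishes if we allow a small entrywise error, or if we allow complex numbers of modulus one in place of signs.

\paragraph{Other choices of norms}
With Euclidean norms, Theorem \ref{thm:main}(c) says that the complex nuclear, Frobenius, and spectral norms of a rank-$r$ tensor agree within a factor $C^r$ at every order. With $\ell_1$ norms, it applies to mixtures $P$ and $Q$ of product distributions on finite alphabets that have $r$ components in total. It gives
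\[
\|P-Q\|_1\le C^r\max\Big|\E_P\prod_k y_k(x_k)-\E_Q\prod_k y_k(x_k)\Big|,
\]
where the maximum is over complex functions with $|y_k|\le1$.

\paragraph{Proof outline and related techniques}
We show that $\X$ is a combination, with total weight $2^{O(r)}$, of products of at most $r-1$ derivatives of bounded curves of product tensors. Theorem \ref{thm:main} follows from three ways of representing a derivative. If two terms of $\X$ are well separated on some block of modes, we split off the shortest such initial block and remove a term in every branch. Otherwise, all terms are close. We then use Kergin's interpolation formula \cite{Ker80,Mic80} and decoupling by random partitions \cite{dlPG99}. The interpolation coefficients are controlled by Lemma \ref{lem:turan}, which plays the role that Tur\'an's inequality \cite{Tur84} plays for exponential sums. Grouping nearby terms also appears in algebraic work on border rank \cite{DGIJL24}, which bounds the number of terms rather than their size.

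\section{Recovery from noisy and quantized entries}\label{sec:rec}
Theorem \ref{thm:main}(b) allows a radius in \eqref{eq:prog} that does not grow with $K$. The feasible set may then exclude $\X^*$, but it contains a close enough tensor.

\begin{theorem}\label{thm:rec}
(a) Let $m\ge N$, $\delta\in(0,1)$, and $R=C^r(1+\log(m/N)/r)^{r-1}$. With probability at least $1-\delta$, the following holds. If a feasible point of \eqref{eq:prog} has objective value within $\Delta$ of the minimum, then its clipped version $\hat\X$ satisfies
\begin{equation}\label{eq:rate}
\|\hat\X-\X^*\|_\Pi^2\le\frac{10\alpha L_\alpha R}{\gamma_\alpha}\sqrt{\frac{N+\log(1/\delta)}{m}}+\frac{2\Delta}{\gamma_\alpha}.
\end{equation}

(b) If $m\le N/4$, there is a distribution $\Pi$ under which every estimator has $\E\|\hat\X-\X^*\|_\Pi^2\ge\alpha^2/2$ for some rank-one $\X^*$ with $\|\X^*\|_\infty=\alpha$.
\end{theorem}

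For fixed $r$, $\delta$, and measurement model, an error of $\epsilon$ is therefore reached with
\begin{equation}\label{eq:m}
m=O\big(N\epsilon^{-2}\log^{2r-2}(1/\epsilon)\big)
\end{equation}
measurements. The hidden constant does not depend on $K$, $n_1,\dots,n_K$, or $\Pi$.

\paragraph{Improvement over existing convex recovery}
Suppose that $n_k=n$ for all $k$. The guarantees of \cite{GPY19a,GPY19b} need $O(r^{3(K-1)}Kn/\epsilon^2)$ measurements, which exceeds the total number of entries when $n\le r^3$. The count in \eqref{eq:m} is linear in $Kn$, and Theorem \ref{thm:rec}(b) shows that this cannot be improved.

\paragraph{Comparison with rank-constrained recovery}
The bounds in \cite{WWX19,KR21} contain the factor $N\log K$, while \eqref{eq:m} contains only $N$. Their dependence on $r$ is better than ours, and \cite{WWX19} obtains a faster rate when every entry is observed. By Theorem \ref{thm:lower}(b), an M-norm ball that approximates all bounded rank-$r$ tensors entrywise must have a radius exponential in $r$.

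\section{A greedy algorithm}\label{sec:alg}
The feasible set of \eqref{eq:prog} is the convex hull of scaled sign tensors, so the Frank--Wolfe method \cite{Jag13} applies. It adds one sign tensor per iteration, as shown in Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Frank--Wolfe method for \eqref{eq:prog}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Measurements $(I_s,Y_s)$ for $s\in[m]$, parameters $\alpha$, $R$, $T$.
\STATE $\X^0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Find a sign tensor $\mathcal{S}$ that minimizes $\sum_s g'_{Y_s}(\X^t_{I_s})\,\mathcal{S}_{I_s}$.
\STATE $\X^{t+1}=\frac{t}{t+2}\X^t+\frac{2}{t+2}\alpha R\,\mathcal{S}$.
\ENDFOR
\RETURN $\X^T$ clipped to $[-\alpha,\alpha]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In the setting of Theorem \ref{thm:rec}(a), the output of Algorithm \ref{alg} with $T\ge1$ satisfies \eqref{eq:rate} with $\Delta=8\beta_\alpha\alpha^2R^2/(T+2)$.
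\end{theorem}

For a fixed target error, the number of iterations is thus independent of the order and the size of the tensor. Step 3 is NP-hard in general, so we do not claim polynomial running time. \cite{BM16} gives evidence that no polynomial-time method succeeds with $O(N)$ noisy entries, already for $K=3$.

\section{Conclusion and discussion}\label{sec:con}
The largest M-norm of a bounded tensor of fixed rank $r$ grows as $K^{(r-1)/2}$, and an M-norm independent of $K$ suffices for entrywise approximation. Consequently, convex recovery has the optimal sample complexity $\Theta(n_1+\dots+n_K)$ at fixed rank and accuracy. Two questions remain. For $K<r$, Theorems \ref{thm:lower}(b) and \ref{thm:low} only place $\mu(K,r)$ between $2^{(K-3)/2}$ and $(\pi r/2)^{K/2}$. We also do not know whether the bound $C^r$ is sharp over $\mathbb{C}$. The absolute constants in the proofs are large and have not been optimized.

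\section*{Appendix}
\subsection{Supporting lemmas for Theorem \ref{thm:main}}
The lemmas hold over both $\R$ and $\mathbb{C}$. For a set $S$ of modes, a \emph{tensor on $S$} is an element of $\bigotimes_{k\in S}E_k$. A tensor on the empty set is a scalar. If $p$ is a product tensor with a fixed factorization, $p^S$ is the outer product of its factors in $S$.

Let $S$ and $S'$ be disjoint. Let $P$, $Q$, and $\X$ be tensors on $S$, $S'$, and $S\cup S'$. Let $\varphi$ be a linear functional on the tensors on $S$, with $\|\varphi\|$ taken with respect to $\|\cdot\|_\vee$. The definition of the injective norm gives
\begin{equation}\label{eq:basic}
\|P\circ Q\|_\vee=\|P\|_\vee\|Q\|_\vee,\qquad\|(\varphi\otimes\mathrm{id})\X\|_\vee\le\|\varphi\|\,\|\X\|_\vee.
\end{equation}

We use Bernstein's lemma \cite[Ch.~4]{DL93}. It states that a complex polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(a+b)^D$ inside the ellipse with foci $\pm1$ and semi-axes $a,b$. Together with Cauchy's estimate, it shows that the $d$-th coefficient $h_d$ of a polynomial $h$ of degree at most $D$ satisfies, for $d\ge1$,
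\begin{equation}\label{eq:bern}
|h_d|\le6^D\max_{[0,1]}|h|,\qquad |h_d|\le(eD/d)^d\max_{[-1,1]}|h|.
\end{equation}
For the first bound, $\tau\mapsto2\tau-1$ maps the unit disc into the ellipse with $a=3$ and $b=\sqrt8$. For the second, the disc of radius $b=d/D$ lies in the ellipse with $a=\sqrt{1+b^2}$, and $a+b\le e^b$.

\begin{defi}
A \emph{tangent} on a nonempty set $G$ of modes is a tensor
\begin{equation}\label{eq:tangent}
\frac{d}{d\zeta}\Big|_{\zeta=0}\ \bigo_{k\in G}(a_k+\zeta v_k),\qquad\text{where}\quad\prod_{k\in G}\ \max_{\zeta\in\F,\,|\zeta|\le1}\|a_k+\zeta v_k\|\le1.
\end{equation}
A \emph{$d$-jet} is the outer product of at most $d$ tangents on disjoint sets and of vectors of norm at most one on the remaining modes. We write $\|\X\|_{(d)}$ for the infimum of $\sum_i|c_i|$ over all finite representations $\X=\sum_ic_i\mathcal{J}_i$ by $d$-jets.
\end{defi}

Each $\|\cdot\|_{(d)}$ is a seminorm, and $\|\cdot\|_{(d+1)}\le\|\cdot\|_{(d)}\le\|\cdot\|_{(0)}=\|\cdot\|_\wedge$. For tensors on disjoint sets, $\|P\circ Q\|_{(d+d')}\le\|P\|_{(d)}\|Q\|_{(d')}$. Our goal is Lemma \ref{lem:jet}, which bounds $\|\X\|_{(r-1)}$ for every tensor of rank $r$.

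Lemma \ref{lem:split} divides the terms of a tensor between two sets of modes.

\begin{lemma}\label{lem:split}
Let $\X=\sum_{i=1}^rp_i\circ q_i$ with $\|\X\|_\vee\le1$, where the $p_i$ and the $q_i$ are tensors on two disjoint sets.

(a) We can write $\X=\sum_{s=1}^rP_s\circ Q_s$ with $P_s\in\mathrm{span}(p_1,\dots,p_s)$, $Q_s\in\mathrm{span}(q_s,\dots,q_r)$, and $\|P_s\|_\vee\|Q_s\|_\vee\le2^{s-1}$.

(b) Suppose that $\|p_1-\lambda p_2\|_\vee\ge\kappa\|p_1\|_\vee>0$ for all $\lambda\in\F$, where $\kappa\le1$. Then (a) holds with the bound $2^{s-1}/\kappa$ and with $Q_1\in\mathrm{span}(q_i:i\ne2)$.

(c) Every tensor $\mathcal{Z}$ of order $d$ and rank at most $r$ satisfies $\|\mathcal{Z}\|_\wedge\le2^{d-1}4^{r-1}\|\mathcal{Z}\|_\vee$.
\end{lemma}

\begin{IEEEproof}
(a) We use induction on $r$. If $p_1=0$, take $P_1=0$ and $Q_1=0$. Otherwise, choose $\varphi$ with $\varphi(p_1)=1$ and $\|\varphi\|=1/\|p_1\|_\vee$. Set $P_1=p_1$ and $Q_1=(\varphi\otimes\mathrm{id})\X=\sum_i\varphi(p_i)q_i$. By \eqref{eq:basic}, $\|P_1\|_\vee\|Q_1\|_\vee\le1$. The remainder
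\[
\X-P_1\circ Q_1=\sum_{i\ge2}\big(p_i-\varphi(p_i)p_1\big)\circ q_i
\]
has $r-1$ terms and injective norm at most $2$. The induction hypothesis applies to it.

(b) By the Hahn--Banach theorem, there is $\varphi$ with $\varphi(p_1)=1$, $\varphi(p_2)=0$, and $\|\varphi\|\le1/(\kappa\|p_1\|_\vee)$. Use it in the first step of (a). The remainder has norm at most $1+1/\kappa\le2/\kappa$, and we apply (a) to it.

(c) The case $d=1$ is trivial. For $d>1$, split off the first mode by (a). Since $Q_s$ has rank at most $r-s+1$, induction on $d$ bounds the ratio of the two norms by $\sum_s2^{s-1}2^{d-2}4^{r-s}\le2^{d-1}4^{r-1}$.
\end{IEEEproof}

From now on, fix $\rho=1/200$ and $\kappa=\rho/64$. Lemma \ref{lem:turan} is the step that handles cancellation. It makes no assumption on the size of the coefficients of the functional $\ell$. Vectors in $\F^r$ are multiplied entrywise, and scalars are identified with constant vectors.

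\begin{lemma}\label{lem:turan}
Let $b_k\in\F^r$ for $k$ in a finite set $S$. Let $\ell$ be a linear functional on $\F^r$ such that
\begin{equation}\label{eq:hyp}
\Big|\ell\Big(\prod_{k\in H}(1+b_k)\Big)\Big|\le B\qquad\text{for all }H\subseteq S.
\end{equation}
Write $b(H)=\sum_{k\in H}b_k$, and call $H$ \emph{light} if $\sum_{k\in H}|b_k(i)|\le\rho$ for all $i\in[r]$. Then $|\ell(b(H_1)\cdots b(H_d))|\le C_0^rB$ for all $0\le d<r$ and all disjoint light sets $H_1,\dots,H_d$, where $C_0=4\cdot6^9$.
\end{lemma}

\begin{IEEEproof}
For $j\ge0$, let $\Lambda_j$ be the maximum of $|\ell(b(H_1)\cdots b(H_j))|$ over $j$ disjoint light sets, which may be empty. Let $\Lambda=\max_{d<r}\Lambda_d$.

We first bound every $\Lambda_j$ in terms of $\Lambda$. Put $x_t=b(H_t)$, so that $|x_t(i)|\le\rho$. Expand $x_1\cdots x_j$ from left to right by writing
\[
x_t=\big(x_t-x_t(i)\big)+x_t(i),
\]
where $i-1$ is the number of earlier factors in which the first summand was chosen. The $i$-th chosen first summand vanishes at coordinate $i$. Hence, a branch becomes the zero vector once it has chosen $r$ first summands, and we discard it. This gives
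\[
x_1\cdots x_j=\sum_{J\subseteq[j],\,|J|<r}\ \prod_{t\in J}(x_t-c_{t,J})\prod_{t\notin J}c_{t,J}
\]
with scalars $|c_{t,J}|\le\rho$. Since $|J|<r$, we have $|\ell(\prod_{t\in J}(x_t-c_{t,J}))|\le2^{|J|}\Lambda$. Therefore,
\begin{equation}\label{eq:tail}
\Lambda_j\le\Lambda\sum_{d<r}\binom jd2^d\rho^{j-d}\le\rho^{-r}(3\rho)^j\Lambda.
\end{equation}

Now let $H_1,\dots,H_d$ attain $\Lambda$, with $d<r$. If $d=0$, then $\Lambda\le B$. Otherwise, consider the polynomial
\[
h(\tau)=\ell\Big(\prod_{t=1}^d\Big(\prod_{k\in H_t}(1+\tau b_k)-1\Big)\Big)=\sum_{j\ge d}h_j\tau^j.
\]
It has $|h_d|=\Lambda$. For $\tau\in[0,1]$, the vector $1+\tau b_k$ is a convex combination of $1$ and $1+b_k$. Thus, \eqref{eq:hyp} gives $|h|\le2^dB$ on $[0,1]$.

Let $s_j(H)$ be the elementary symmetric polynomial of degree $j$ in $(b_k)_{k\in H}$. The coefficient $h_j$ is the sum of $\ell(\prod_ts_{j_t}(H_t))$ over the at most $2^j$ ways to write $j=j_1+\dots+j_d$ with $j_t\ge1$. Assign each element of $H$ independently and uniformly to one of $j$ classes $H^1,\dots,H^j$. Then
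\[
s_j(H)=\frac{j^j}{j!}\,\E\big[b(H^1)\cdots b(H^j)\big].
\]
We apply this identity to each factor $s_{j_t}(H_t)$. Subsets of light sets are light, and $j^j/j!\le e^j$. By \eqref{eq:tail} and $6e\rho\le1/12$,
\[
|h_j|\le(2e)^j\Lambda_j\le\rho^{-r}12^{-j}\Lambda.
\]

Truncate $h$ at degree $D=9r$. This changes its values on $[0,1]$ by at most $\rho^{-r}12^{-D}\Lambda$. The first bound in \eqref{eq:bern} yields
\[
\Lambda\le6^{D}\big(2^rB+\rho^{-r}12^{-D}\Lambda\big)=(2\cdot6^9)^rB+(200/512)^r\Lambda.
\]
The last term is at most $\Lambda/2$, and the claim follows.
\end{IEEEproof}

Nonzero product tensors $p_1,\dots,p_r$ on $S$ form a \emph{cluster} if
\[
\min_{\lambda\in\F}\|p_1-\lambda p_i\|_\vee<\kappa\|p_1\|_\vee\qquad\text{for all }i\in[r].
\]
We introduce coordinates for a cluster on a nonempty set $S$. Scale $p_1$ so that $p_1=\bigo_ku_k$ with $\|u_k\|=1$. Choose functionals $u_k^*$ with $\|u_k^*\|=u_k^*(u_k)=1$. For $w=(w_k)_{k\in S}$ in $V=\bigoplus_k\ker u_k^*$, let $\Psi(w)=\bigo_k(u_k+w_k)$. A family of functionals $y=(y_k)_{k\in S}$ is \emph{admissible} if
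\[
\|y_k\|\le1,\qquad y_k(u_k)\in[0,1],\qquad\sum_k\big(1-y_k(u_k)\big)\le\frac12.
\]
Define
\begin{equation}
\nu(w)=\sup_{y\text{ admissible}}\ \sum_k|y_k(w_k)|.
\end{equation}
This is a norm on $V$. Indeed, if $w_k\ne0$, take a unit functional $y'$ with $y'(w_k)\ne0$ and $y'(u_k)\ge0$. The family that uses $(u_k^*+y')/2$ in mode $k$ and $u_l^*$ in every other mode $l$ is admissible. Multiplying the $w_k$ by scalars of modulus at most one does not increase $\nu$.

By separating the signs of the real and imaginary parts, any finite family of scalars satisfies
\begin{equation}\label{eq:subsets}
\sum_k|z_k|\le4\max_H\Big|\sum_{k\in H}z_k\Big|.
\end{equation}
Lemma \ref{lem:coord} shows that $\nu$ measures the size of a cluster with constants that do not depend on the number of modes.

\begin{lemma}\label{lem:coord}
(a) If $\nu(w)\le1/2$, then $\prod_k\|u_k+w_k\|\le2$.

(b) Each $p_i$ is a scalar multiple of $\Psi(w_i)$ for some $w_i=(w_{ik})_k\in V$ with $\nu(w_i)\le\rho$, and $w_1=0$.
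\end{lemma}

\begin{IEEEproof}
(a) Choose $y_k$ with $\|y_k\|\le1$, $|y_k(u_k+w_k)|=\|u_k+w_k\|$, and $y_k(u_k)\ge0$. Let $s=\sum_k(1-y_k(u_k))$ and $\theta=1/\max(1,2s)$. The family $(1-\theta)u_k^*+\theta y_k$ is admissible, so $\sum_k|y_k(w_k)|\le\nu(w)/\theta\le\max(1/2,s)$. Hence,
\[
\sum_k\big(\|u_k+w_k\|-1\big)\le\max(1/2,s)-s\le1/2.
\]
Since $x\le e^{x-1}$, the product is at most $e^{1/2}\le2$.

(b) Choose $\lambda$ with $\|p_1-\lambda p_i\|_\vee<\kappa$, and let $c=(\bigotimes_ku_k^*)(\lambda p_i)$. Then $|c-1|<\kappa$, so $c\ne0$. Dividing the $k$-th factor of $p_i$ by its value under $u_k^*$ gives $\lambda p_i=c\Psi(w_i)$ with $w_i\in V$. In particular, $w_1=0$.

Fix an admissible $y$, and put $z_k=y_k(w_{ik})/y_k(u_k)$. For $H\subseteq S$, apply to $p_1-c\Psi(w_i)$ the functionals $y_k$ for $k\in H$ and $u_k^*$ for $k\notin H$. Since $\prod_{k\in H}y_k(u_k)\ge1/2$, we obtain $|1-c\prod_{k\in H}(1+z_k)|\le2\kappa$. It follows that
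\[
\Big|\prod_{k\in H}(1+z_k)-1\Big|\le\frac{3\kappa}{1-\kappa}\le4\kappa\qquad\text{for all }H\subseteq S.
\]
On the disc $|z-1|\le1/2$, the principal logarithm satisfies $|z-1|/2\le|\log z|\le2|z-1|$. It also satisfies $\log(zz')=\log z+\log z'$ for $z,z'$ in this disc. All the partial products lie in the disc, so $|\sum_{k\in H}\log(1+z_k)|\le8\kappa$ for every $H$. By \eqref{eq:subsets},
\[
\sum_k|y_k(w_{ik})|\le\sum_k|z_k|\le2\sum_k|\log(1+z_k)|\le64\kappa=\rho.
\]
\end{IEEEproof}

Lemma \ref{lem:cluster} combines the previous three lemmas to treat a single cluster.

\begin{lemma}\label{lem:cluster}
There is an absolute constant $C_1\ge1$ such that $\|\X\|_{(r-1)}\le C_1^r\|\X\|_\vee$ for every $\X$ in the span of a cluster of $r$ product tensors.
\end{lemma}

\begin{IEEEproof}
The case $S=\emptyset$ is trivial. Otherwise, assume $\|\X\|_\vee\le1$, and write $\X=\sum_ic_i\Psi(w_i)$ by Lemma \ref{lem:coord}(b).

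\emph{Step 1: interpolation.} For a polynomial map $h$ on $V$, let $[z_0,\dots,z_d]h$ be the integral of $h(\sum_t\theta_tz_t)$ over the simplex of weights $\theta$, with the uniform measure of total mass $1/d!$. Let $\partial_v$ be the derivative in direction $v$. The fundamental theorem of calculus gives
\[
[w_1,\dots,w_d,z]h=[w_1,\dots,w_{d+1}]h+[w_1,\dots,w_{d+1},z]\,\partial_{z-w_{d+1}}h.
\]
Start from $\Psi(z)=[z]\Psi$ and apply this identity for $d=0,\dots,r-1$. The remainder contains $\partial_{z-w_1}\cdots\partial_{z-w_r}\Psi$, so it vanishes for $z=w_i$. We obtain Kergin's formula
\begin{equation}\label{eq:kergin}
\Psi(w_i)=\sum_{d=0}^{r-1}\frac1{d!}\,\E\big[\partial_{w_i-w_1}\cdots\partial_{w_i-w_d}\Psi(\xi_d)\big].
\end{equation}
Here $\xi_d$ is a random convex combination of $w_1,\dots,w_{d+1}$ whose distribution does not depend on $i$. In particular, $\nu(\xi_d)\le\rho$.

\emph{Step 2: decoupling.} For $G\subseteq S$, let $V_G$ be the subspace of $V$ supported on $G$, with the norm $\nu$. Define the linear map
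\[
A_{G,\xi}(v)=\frac d{d\zeta}\Big|_{\zeta=0}\ \bigo_{k\in G}(u_k+\xi_k+\zeta v_k).
\]
For $d\ge1$, assign each mode independently and uniformly to one of $G_1,\dots,G_d$. The derivative $\partial_{v^1}\cdots\partial_{v^d}\Psi(\xi)$ is a sum over ordered tuples $(k_1,\dots,k_d)$ of distinct modes, in which $v^t$ is placed in mode $k_t$. A given tuple satisfies $k_t\in G_t$ for all $t$ with probability $d^{-d}$. Hence, this derivative equals $d^d\,\E\bigo_tA_{G_t,\xi}(v^t)$. Substituting in \eqref{eq:kergin} gives
\begin{equation}\label{eq:expand}
\X=\Big(\sum_ic_i\Big)\Psi(0)+\sum_{d=1}^{r-1}\frac{d^d}{d!}\,\E\big[(A_{G_1,\xi_d}\otimes\dots\otimes A_{G_d,\xi_d})\Theta\big],
\end{equation}
where
\[
\Theta=\sum_ic_i\bigo_{t=1}^d(w_i-w_t)|_{G_t}\ \in\ V_{G_1}\otimes\dots\otimes V_{G_d}.
\]
The first coefficient satisfies $|\sum_ic_i|=|(\bigotimes_ku_k^*)\X|\le1$. If some $G_t$ is empty, then $\Theta=0$.

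\emph{Step 3: the norm of $\Theta$.} Fix $d$ and $G_1,\dots,G_d$. Consider functionals on $V_{G_t}$ of the form $\psi_t(v)=\sum_{k\in H_t}y_k(v_k)$, where $H_t\subseteq G_t$ and $(y_k)_{k\in H_t}$ is part of an admissible family that may depend on $t$. By \eqref{eq:subsets}, $\nu(v)\le4\sup|\psi_t(v)|$ on $V_{G_t}$. Using this in one factor at a time, we get
\[
\|\Theta\|_\vee\le4^d\sup_{\psi_1,\dots,\psi_d}\Big|\sum_ic_i\prod_{t=1}^d\big(\psi_t(w_i)-\psi_t(w_t)\big)\Big|.
\]
Fix $\psi_1,\dots,\psi_d$. For $k\in\bigcup_tH_t$, set $b_k(i)=y_k(w_{ik})$ and $\tilde y_k=y_k+(1-y_k(u_k))u_k^*$. Then
\[
\tilde y_k(u_k+w_{ik})=1+b_k(i),\qquad\|\tilde y_k\|\le e^{1-y_k(u_k)}.
\]
For $H\subseteq\bigcup_tH_t$, apply to $\X$ the functionals $\tilde y_k$ for $k\in H$ and $u_k^*$ for $k\notin H$. This shows that $\ell(x)=\sum_ic_ix(i)$ satisfies \eqref{eq:hyp} with $B=e^{d/2}\le2^d$. The sets $H_t$ are disjoint, and they are light by Lemma \ref{lem:coord}(b). Lemma \ref{lem:turan} therefore gives
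\[
\Big|\sum_ic_i\prod_{t\in J}\psi_t(w_i)\Big|\le2^dC_0^r\qquad\text{for all }J\subseteq[d].
\]
Since $|\psi_t(w_t)|\le1$, we conclude that $\|\Theta\|_\vee\le16^dC_0^r$. The tensor $\Theta$ has order $d$ and rank at most $r$. By Lemma \ref{lem:split}(c), $\|\Theta\|_\wedge\le32^d(4C_0)^r$.

\emph{Step 4: conclusion.} Let $v\in V_G$ with $\nu(v)\le1$, and let $\nu(\xi)\le\rho$. For any scalars $|\zeta_k|\le1$, the vector with entries $\xi_k+\zeta_kv_k/4$ on $G$ and zero elsewhere has $\nu$-norm at most $1/2$. Lemma \ref{lem:coord}(a) gives
\[
\prod_{k\in G}\max_{|\zeta|\le1}\|u_k+\xi_k+\zeta v_k/4\|\le2.
\]
After halving one factor, we see that $A_{G,\xi}(v)/8$ is a tangent. Hence, the tensor inside the expectation in \eqref{eq:expand} has $\|\cdot\|_{(d)}$ at most $8^d\|\Theta\|_\wedge$. Therefore,
\[
\|\X\|_{(r-1)}\le(4C_0)^r\sum_{d=0}^{r-1}(256e)^d\le(1024eC_0)^r.
\]
\end{IEEEproof}

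Lemma \ref{lem:jet} removes the assumption that the terms form a cluster.

\begin{lemma}\label{lem:jet}
Every tensor $\X$ of rank at most $r$ satisfies $\|\X\|_{(r-1)}\le C_2^{r-1}\|\X\|_\vee$, where $C_2=33C_1^2/\kappa$.
\end{lemma}

\begin{IEEEproof}
We use induction on $r$, for all orders at once. The claim is clear for $r=1$ and for scalars. Let $r\ge2$ and $\|\X\|_\vee\le1$. By induction, we may assume that $\X=\sum_{i=1}^rp_i$ with nonzero product tensors $p_i$. If they form a cluster, Lemma \ref{lem:cluster} gives the bound $C_1^r\le C_2^{r-1}$.

Otherwise, let $k\ge1$ be the smallest index such that $p_1^{[k]},\dots,p_r^{[k]}$ do not form a cluster. Relabel $p_2,\dots,p_r$ so that the cluster condition fails for $i=2$. Apply Lemma \ref{lem:split}(b) to the first $k$ modes and the remaining modes. We obtain
\[
\X=\sum_{s=1}^rP_s\circ Q_s,\qquad\|P_s\|_\vee\|Q_s\|_\vee\le2^{s-1}/\kappa.
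\]
Here $P_1$ is a product tensor, and $Q_1$ has rank at most $r-1$. For $s\ge2$, $Q_s$ has rank at most $r-s+1\le r-1$. Thus, the induction hypothesis applies to every $Q_s$.

Next, $P_s$ lies in the span of $p_1^{[k]},\dots,p_s^{[k]}$. Split off mode $k$ by Lemma \ref{lem:split}(a). For $t\le s$, the $t$-th piece has injective norm at most $2^{t-1}\|P_s\|_\vee$. It is the outer product of a tensor in the span of $p_1^{[k-1]},\dots,p_t^{[k-1]}$ with a vector. These $t$ product tensors form a cluster by the choice of $k$. Lemma \ref{lem:cluster} gives
\[
\|P_s\|_{(s-1)}\le\sum_{t=1}^s2^{t-1}C_1^t\|P_s\|_\vee\le(2C_1)^s\|P_s\|_\vee.
\]
For $s\ge2$, we use $\|P_s\circ Q_s\|_{(r-1)}\le\|P_s\|_{(s-1)}\|Q_s\|_{(r-s)}$. Since $C_2\ge8C_1$,
\[
\|\X\|_{(r-1)}\le\frac1\kappa\Big(C_2^{r-2}+\sum_{s=2}^r(4C_1)^sC_2^{r-s}\Big)\le\frac{1+32C_1^2}{\kappa}\,C_2^{r-2}\le C_2^{r-1}.
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
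\begin{IEEEproof}
The case $r=1$ is trivial, so let $r\ge2$. By Lemma \ref{lem:jet}, $\X$ is a combination of $(r-1)$-jets with total weight at most $2C_2^{r-1}$. It suffices to treat one jet $\mathcal{J}$. Let it have $d\le r-1$ tangents, on the sets $G_1,\dots,G_d$. We may assume $d\ge1$, since a $0$-jet has projective norm at most one.

(c) Over $\mathbb{C}$, the tangent \eqref{eq:tangent} equals
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm{i}\theta}\bigo_{k\in G}(a_k+e^{\mathrm{i}\theta}v_k)\,d\theta.
\]
Its projective norm is at most one, so $\|\mathcal{J}\|_\wedge\le1$.

(a) Let $\sigma_k$ be independent uniform signs. The tangent \eqref{eq:tangent} equals
\[
\E\Big[\Big(\sum_{k\in G}\sigma_k\Big)\bigo_{k\in G}(a_k+\sigma_kv_k)\Big],
\]
so its real projective norm is at most $\sqrt{|G|}$. Since $\sum_t|G_t|\le K$ and $(1+K/x)^x$ increases with $x$,
\[
\|\mathcal{J}\|_\wedge\le(K/d)^{d/2}\le\Big(1+\frac K{r-1}\Big)^{(r-1)/2}\le2^{r/2}\Big(1+\frac Kr\Big)^{(r-1)/2}.
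\]

(b) Let $q_t(\zeta)=\bigo_{k\in G_t}(a_k+\zeta v_k/2)$, where $a_k,v_k$ define the $t$-th tangent. Let $h(\zeta)=\sum_jh_j\zeta^j$ be obtained from $\mathcal{J}$ by replacing the $t$-th tangent with $(q_t(\zeta)-q_t(-\zeta))/2$ for every $t$. Then $h_d=2^{-d}\mathcal{J}$, and $\|h(\zeta)\|_\wedge\le1$ on $[-1,1]$. For a real functional $y_k$ with $\|y_k\|\le1$ and a complex $\zeta$ with $|\zeta|\le2$,
\[
|y_k(a_k)+\zeta y_k(v_k)/2|\le|y_k(a_k)|+|y_k(v_k)|\le\max_\pm\|a_k\pm v_k\|.
\]
Cauchy's estimate for the scalar polynomial $(\bigotimes_ky_k)h(\zeta)$ therefore gives $\|h_j\|_\vee\le2^{-j}$.

Let $D\ge r$. By \eqref{eq:bern} and the Hahn--Banach and Riesz theorems, there is a signed measure $\vartheta$ on $[-1,1]$ with total variation at most $(eD/d)^d$ that extracts the $d$-th coefficient of every polynomial of degree at most $D$. Set $\mathcal{J}'=2^d\int h\,d\vartheta$. Then
\[
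\|\mathcal{J}'\|_\wedge\le(2eD/d)^d,\qquad\|\mathcal{J}-\mathcal{J}'\|_\vee\le(2eD/d)^d\sum_{j>D}2^{-j}.
\]
The quantity $(2eD/d)^d$ increases with $d$ for $d\le D$, so it is at most $(4eD/r)^{r-1}$. Take $D=tr$ for a positive integer $t$, and replace every jet $\mathcal{J}$ by $\mathcal{J}'$. The resulting tensor $\X'$ satisfies
\[
\|\X'\|_\wedge\le2(4eC_2t)^{r-1},\qquad\|\X-\X'\|_\vee\le(8eC_2\,t\,2^{-t})^r.
\]
The error is at most $2^{-tr/2}$ once $t$ is at least an absolute integer $t_0$. Choosing $t=\max(t_0,\lceil2\log_2(1/\eta)/r\rceil)$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{IEEEproof}
Take $n_k=2$, index the entries by $x\in\{0,1\}^K$, and write $|x|=\sum_kx_k$. Up to sign, the sign tensors are the Walsh characters. Hence, the M-norm is the sum of the absolute values of the Fourier coefficients. Let $d=r-1$. The case $r=1$ is trivial, so assume $d\ge1$.

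(a) If $K<r$, the claimed bound is at most one and holds trivially. Let $K\ge r$. The tensor $q(\tau)_x=\tau^{|x|}$ has rank one. Its divided difference at $0,\varepsilon,\dots,d\varepsilon$ has rank at most $r$. As $\varepsilon\to0$, it converges to the indicator $\mathcal{Z}$ of $\{|x|=d\}$. By continuity of both norms, $\mu(K,r)\ge\|\mathcal{Z}\|_M$.

Let $s_d$ be the elementary symmetric polynomial of degree $d$. The Fourier coefficients of $\mathcal{Z}$ are the numbers $2^{-K}s_d(\sigma)$ for $\sigma\in\{-1,1\}^K$. Thus, $\|\mathcal{Z}\|_M=\E|s_d(\sigma)|$. Every polynomial $h$ of degree at most $d$ in independent uniform signs satisfies $(\E h^2)^{1/2}\le e^d\,\E|h|$ \cite[Theorem 9.22]{OD14}. Since $K/d\ge(1+K/r)/2$ and $e\sqrt2<4$,
\[
\|\mathcal{Z}\|_M\ge e^{-d}\binom Kd^{1/2}\ge e^{-d}(K/d)^{d/2}\ge4^{-d}(1+K/r)^{d/2}.
\]

(b) Let $\X_x=\mathrm{Re}[(1-\mathrm{i})\,\mathrm{i}^{x_1+\dots+x_d}]\in\{-1,1\}$. By the Vandermonde determinant, any real function of $j\in\{0,\dots,d\}$ is a real combination of $\tau^j$ for $d+1$ distinct real values of $\tau$. So $\X$ has rank at most $r$. Each nonzero Fourier coefficient of $\X$ is the real part of $1-\mathrm{i}$ times a product of $d$ numbers $(1\pm\mathrm{i})/2$. Its modulus is at most $2^{1-r/2}$. If $\|\X-\X'\|_\infty\le1/2$, then for uniform $x$,
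\[
1/2\le\E[\X_x\X'_x]\le2^{1-r/2}\|\X'\|_M.
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:low}}
\begin{IEEEproof}
Let $\X$ have rank at most $r$ and $\|\X\|_\infty\le1$. Then $\X\in U_1\otimes\dots\otimes U_K$ for subspaces $U_k\subseteq\R^{n_k}$ of dimension at most $r$. By the Kiefer--Wolfowitz theorem \cite{KW60}, there are a probability measure $\pi_k$ on $[n_k]$ and an $L^2(\pi_k)$-orthonormal basis of $U_k$ whose vector of values $v_k(x)$ satisfies $\|v_k(x)\|_2^2\le r$ for every $x\in[n_k]$. In these bases, $\X_{x_1,\dots,x_K}=\mathcal{B}(v_1(x_1),\dots,v_K(x_K))$ for a multilinear form $\mathcal{B}$. Its Frobenius norm equals the norm of $\X$ in $L^2(\pi_1\times\dots\times\pi_K)$, which is at most one.

A standard Gaussian vector $z$ satisfies $v=\sqrt{\pi/2}\,\|v\|_2\,\E[z\,\mathrm{sgn}\langle z,v\rangle]$ for every $v$. With independent Gaussian vectors $z_k$, we get
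\[
\X=(\pi/2)^{K/2}\,\E\big[\mathcal{B}(z_1,\dots,z_K)\,a_1\circ\dots\circ a_K\big],\qquad a_k(x)=\|v_k(x)\|_2\,\mathrm{sgn}\langle z_k,v_k(x)\rangle.
\]
The claim follows from $\|a_k\|_\infty\le\sqrt r$ and $\E|\mathcal{B}(z_1,\dots,z_K)|\le1$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:rec}}
\begin{IEEEproof}
(a) Let $\bar F(\X)=\E F(\X)$. By Theorem \ref{thm:main}(b) with $\eta=\sqrt{N/m}$, there is a feasible $\X'$ with $\|\X'-\X^*\|_\infty\le\alpha\eta$. Each $g_l$ is $L_\alpha$-Lipschitz, so
\[
\bar F(\X')-\bar F(\X^*)\le\alpha L_\alpha\sqrt{N/m}.
\]
Let $Z$ be the supremum of $(\bar F-F)(\X)-(\bar F-F)(\X')$ over feasible $\X$. We use symmetrization, the contraction inequality, and Massart's finite class lemma \cite[Ch.~26]{SSBD14}. There are at most $2^N$ sign tensors, so
\[
\E Z\le2\alpha L_\alpha R\;\E\max_{\mathcal{S}}\frac1m\sum_{s=1}^m\sigma_s\mathcal{S}_{I_s}\le2\alpha L_\alpha R\sqrt{\frac{2N\log2}{m}}\le3\alpha L_\alpha R\sqrt{\frac Nm}.
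\]
Feasible tensors have entries bounded by $\alpha R$. Hence, changing one measurement changes $Z$ by at most $4\alpha L_\alpha R/m$. By McDiarmid's inequality, $Z\le\E Z+3\alpha L_\alpha R\sqrt{\log(1/\delta)/m}$ with probability at least $1-\delta$. On this event, any feasible $\tilde\X$ with objective value within $\Delta$ of the minimum satisfies
\begin{equation}\label{eq:excess}
\bar F(\tilde\X)-\bar F(\X^*)\le Z+\Delta+\alpha L_\alpha\sqrt{\frac Nm}\le5\alpha L_\alpha R\sqrt{\frac{N+\log(1/\delta)}m}+\Delta.
\end{equation}

As in \cite{GPY19b,WWX19}, the curvature of the likelihood converts this into an estimation error. For $|x^*|\le\alpha$, let $\bar g(x)=\sum_lf_l(x^*)g_l(x)$. This function is convex, $\bar g'(x^*)=-\sum_lf_l'(x^*)=0$, and $\bar g''\ge\gamma_\alpha$ on $(-\alpha,\alpha)$. If $\hat x$ is $x$ clipped to $[-\alpha,\alpha]$, then
\[
\bar g(x)-\bar g(x^*)\ge\bar g(\hat x)-\bar g(x^*)\ge\frac{\gamma_\alpha}2(\hat x-x^*)^2.
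\]
Set $x^*=\X^*_I$ and $x=\tilde\X_I$, average over $I\sim\Pi$, and use \eqref{eq:excess}. This gives \eqref{eq:rate}.

(b) Let $\Pi$ be uniform on the $\sum_k(n_k-1)\ge N/2$ indices that differ from $(1,\dots,1)$ in exactly one position. Let $\X^*=\alpha\,a_1\circ\dots\circ a_K$, where $a_k(1)=1$ and all other entries of the $a_k$ are independent uniform signs. The entries of $\X^*$ on the support of $\Pi$ are independent and uniform on $\{-\alpha,\alpha\}$. At least half of them are never sampled, and each such entry has expected squared error at least $\alpha^2$. The expected error over this prior is at least $\alpha^2/2$, so the same bound holds for some fixed $\X^*$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:alg}}
\begin{IEEEproof}
Each $g_l'$ is $\beta_\alpha$-Lipschitz on $\R$, and two feasible tensors differ by at most $2\alpha R$ in each entry. Thus, for feasible $\X,\X'$ and $\theta\in[0,1]$,
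\[
F(\X+\theta(\X'-\X))\le F(\X)+\theta\langle\nabla F(\X),\X'-\X\rangle+\frac{\theta^2}2C_F,\qquad C_F=4\beta_\alpha\alpha^2R^2.
\]
For a convex function with this property, \cite[Theorem 1]{Jag13} states that the $T$-th Frank--Wolfe iterate is within $2C_F/(T+2)$ of the minimum. The claim follows from Theorem \ref{thm:rec}(a).
\end{IEEEproof}

\end{document}
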